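# How many restarts does the corrected Lagrangian dual method for two-stage robust optimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre and Subramanyam (2024) make a Lagrangian method for two-stage robust optimization exact by verifying its output and restarting with a larger multiplier whenever the check fails. We first show that this can take exponentially many restarts, even under their total unimodularity conditions. With mixed-integer recourse, it happens on an instance for which every multiplier is optimal. We then determine how far the scheme can be improved for continuous, totally unimodular and relatively complete recourse. Suppose that there are $n$ nonzero second-stage cost coefficients, that each scenario triggers at most $k$ indicator constraints, and that multipliers may not exceed $\gamma\max\{1,\lambda^*\}$, where $\gamma>1$ is rational and $\lambda^*$ is the least multiplier that is optimal for all first-stage decisions. A simple rule then needs at most $N=n\log_\gamma(k\sqrt n)+O_\gamma(n)$ restarts, whatever the magnitude of the data. Finally, for all fixed $n$, $k$ and $\gamma$, no deterministic polynomial-time restart rule guarantees $N-1$ restarts, even with an NP oracle, unless the polynomial hierarchy collapses.

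## 1 Introduction

In Lefebvre and Subramanyam (2024), henceforth LS, the authors repair the Lagrangian method of Subramanyam (2022) for two-stage robust optimization with binary uncertainties. That method is guaranteed to be exact only when its multiplier is large enough. Besides closed forms for totally unimodular problems, LS offer two remedies. The first computes a valid multiplier in advance, but its value is too large for numerical use. The second starts from a small multiplier, verifies the final decision by solving an expensive problem with indicator constraints, and restarts if necessary. None of their benchmark instances needed more than one restart, and they give no general bound.

In this paper, we determine the trade-off between the size of the multiplier and the number of restarts for totally unimodular continuous recourse. After reviewing the method in Section 2, we show in Section 3 that both algorithms of LS can restart exponentially often. The mixed-integer example also refutes their assertion that an optimal multiplier is verified at most once. In Section 4, we allow the multiplier to overshoot by a factor $\gamma$, and bound the number of restarts by a combinatorial quantity $N(n,k,\gamma)$. Our main result, in Section 5, is that no deterministic polynomial-time rule improves this bound by even one restart, unless the polynomial hierarchy collapses. We prove the same bound on the number of verifications, for algorithms whose only oracles are the subproblems of the method.

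The closest earlier work concerns big-$M$ constants in bilevel optimization. Trial-and-error tuning can return wrong answers (Pineda and Morales, 2019). Checking a constant is hard a priori (Kleinert et al., 2020) and a posteriori (Ketkov and Prokopyev, 2026), although a valid one is computable in polynomial time (Buchheim, 2023). These results do not bound the number of adaptive corrections. Two of our tools are borrowed. The estimate of $N$ adapts known bounds on geometric sequences of subset sums (Radzik, 1998; Goemans et al., 2017). The lower bound uses the counting argument for counterexample computations of Krajíček et al. (1990, 1991). What makes it applicable here is that an algorithm with bounded overshoot certifies a fact about the instance whenever it uses a large multiplier.

## 2 Background

We follow the notation of LS. Both of their problems have the form $\min_{x\in\mathcal X}\max_{\xi\in\Xi}\mathcal Q(x,\xi)$, where $\mathcal Q(x,\xi)$ is the minimum of $c(\xi)^\top x+d(\xi)^\top y$ over the feasible $y\in\mathcal Y$. The maps $c$ and $d$ are affine. The sets $\mathcal X$, $\mathcal Y$ and $\Xi\subseteq\{0,1\}^{n_p}$ are described by mixed-integer linear programs (MILPs), and $\mathcal X$ is compact. We write $e$ for the vector of ones.

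- In problem $\mathcal P_{\mathcal I}$, the constraints are $g(x,y)=Tx+Wy-h_0\ge0$ and the implications $\xi_j=b\Rightarrow g_i(x,y)=0$ for $i\in\mathcal I_j^b$ and $b\in\{0,1\}$. The Lagrangian $\mathcal L(x,\xi,\lambda)$ drops the implications. Its penalty is $\lambda$ times the sum of $g_i(x,y)$ over the implications that $\xi$ triggers.
- In problem $\mathcal P$, the constraints are $Tx+Wy\ge h_0+H\xi$. The Lagrangian replaces $\xi$ in these constraints by a variable $z\in[0,1]^{n_p}$. Its penalty is $\lambda\|z-\xi\|_1$.

In both cases, weak duality gives

$$F(x,\lambda):=\max_{\xi\in\Xi}\mathcal L(x,\xi,\lambda)\ \le\ Z(x):=\max_{\xi\in\Xi}\mathcal Q(x,\xi).\tag{1}$$

A multiplier is *optimal* for $x$ if equality holds. We denote the least such multiplier by $\lambda(x)$, and set $\lambda^*=\sup_{x\in\mathcal X}\lambda(x)$.

A *pass* is one execution of Benders decomposition or of column-and-constraint generation (Zeng and Zhao, 2013), with $F$ in place of $Z$. Each iteration solves a master problem to obtain a decision $x$ and a lower bound $LB$. It then finds a scenario attaining $F(x,\lambda)$, doubling $\lambda$ for as long as the corresponding second-stage solution has a positive penalty. Finally, it updates the upper bound $UB$ and adds the scenario, or its cut, to the master problem. The first decision is arbitrary. The pass stops when $UB-LB\le\epsilon$, and we assume $0\le\epsilon<1$.

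For $\mathcal P_{\mathcal I}$ with continuous recourse, LS (Algorithm 1) then compute $Z(x)$ at the final decision by solving

$$
\begin{aligned}
\max_{\xi\in\Xi,\ \mu,\rho,\nu\ge0}\quad&c(\xi)^\top x+(h_0-Tx)^\top\psi\\
\text{subject to}\quad&W^\top\psi\le d(\xi),\qquad \psi=\mu-\sum_j\sum_{i\in\mathcal I_j^1}\rho_je_i-\sum_j\sum_{i\in\mathcal I_j^0}\nu_je_i,\\
&\xi_j=0\Rightarrow\rho_j=0,\qquad\xi_j=1\Rightarrow\nu_j=0.
\end{aligned}\tag{2}
$$

If $Z(x)>UB$, they set $UB=Z(x)$ and $\lambda=\max\{\|\rho\|_\infty,\|\nu\|_\infty\}$, keep the master problem, and *restart*.

For $\mathcal P$ with mixed-integer recourse $y=(y_{\rm c},y_{\rm d})$, the scenario comes from an inner algorithm (LS, Algorithm 2) that maintains a set $\mathcal D$ of discrete decisions. A *feasibility loop* first adds one decision per iteration, up to and including the iteration in which $\mathcal D$ is found to certify feasibility. An *optimality loop* then maximizes $\min_{y_{\rm d}\in\mathcal D}\mathcal L(x,\xi,\lambda;y_{\rm d})$ over $\xi$ to get an upper bound, where the last argument fixes $y_{\rm d}$. It solves the Lagrangian at the maximizer and adds the discrete part of the solution to $\mathcal D$. If the penalty is positive, $\lambda$ is doubled; otherwise the solution gives a lower bound. The loop ends when the bounds are within $\epsilon$.

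The verification problem now maximizes $\eta$ over $\xi\in\Xi$, with a separate block of variables $\mu,\rho\ge0$ for each $y_{\rm d}\in\mathcal D$:

$$
\begin{aligned}
&\eta\le c(\xi)^\top x+d_{\rm d}(\xi)^\top y_{\rm d}+e^\top\rho+(h_0-Tx-W_{\rm d}y_{\rm d})^\top\mu,\\
&W_{\rm c}^\top\mu\le d_{\rm c}(\xi),\qquad\rho_j\le\xi_j\,(H^\top\mu)_j\quad(j\in[n_p]).
\end{aligned}\tag{3}
$$

If $\eta>UB$, the method restarts with the largest value of $\|\rho\|_\infty$ or $\|H^\top\mu\|_\infty$ in any block.

We will repeatedly use that any *biaffine* function of $(x,\xi)$, meaning one that is affine in each argument, can be written as $c(\xi)^\top x$ after appending a coordinate equal to $1$ to $x$.

## 3 Counterexamples

Fix integers $r,M\ge1$, and let

$$K=2^r,\qquad\Lambda_h=M+(K+3)h,\qquad\omega_s=\Lambda_{s+1}-1.$$

Then

$$\omega_s<\Lambda_h\ \text{ if } s<h,\qquad\omega_s\ge\Lambda_h+K+2\ \text{ if } s\ge h.\tag{4}$$

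Both examples have $O(r)$ variables and uncertain parameters, and integer data of $O(r+\log M)$ bits.

**Theorem 1.** *There is an instance of $\mathcal P_{\mathcal I}$ with binary first-stage decisions, four continuous second-stage variables and a totally unimodular matrix $W$ that has the following properties.*

1. *Started at $\lambda=M$, both versions of Algorithm 1 of LS restart $2^r+1$ times, provided that the continuous part of each solution of (2) is a vertex for the returned $\xi$.*
2. *We have $\lambda^*\le M+(K+3)(K+1)$. For large $M$, the initial multiplier is thus within a factor arbitrarily close to $1$ of an optimal one.*
3. *The classical algorithms, which compute $Z(x)$ in every iteration, stop after at most three iterations.*

*Proof.* The decisions are the vectors $(x_*,b)\in\{0,1\}^{1+r}$ with $b\le(1-x_*)e$. We label them by $t=Kx_*+\sum_i2^{i-1}b_i\in\{0,\dots,K\}$.

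The scenarios are the binary vectors $(\xi_1,\xi_2,\xi_*,p,\bar p)$ with $p,\bar p\in\{0,1\}^r$, $\xi_1=\xi_2$ and $p+\bar p=(\xi_1-\xi_*)e$. Put $s=K\xi_*+\sum_i2^{i-1}p_i$. Apart from the *nominal* scenario $\xi=0$, there is one *failure* scenario for each $s\in\{0,\dots,K\}$. With $\omega=\omega_s$, which is affine in $\xi$, the second stage is

$$
\begin{aligned}
\min_{y\ge0}\quad&(\omega+1)(y_1+y_3)+2\omega y_4\\
\text{subject to}\quad&g_0=y_1+y_2+y_3+y_4-1\ge0,\quad g_1=y_1+y_2\ge0,\quad g_2=y_2+y_3\ge0,\\
&\xi_1=1\Rightarrow g_1=0,\qquad\xi_2=1\Rightarrow g_2=0.
\end{aligned}
$$

Its matrix is an interval matrix and hence totally unimodular. In a failure scenario, its Lagrangian value is $\min\{2\lambda,\omega+1+\lambda,2\omega\}=2\min\{\lambda,\omega\}$. If $\lambda>\omega$, the only minimizer is $y=(0,0,0,1)$, which has zero penalty.

Consider the biaffine function

$$C=(1-\xi_1)t+(K+1)\xi_*+(K+2)\Big[(\xi_1-\xi_*)\big(1-2(r+1)x_*\big)-2p^\top(e-b)-2\bar p^\top b\Big].$$

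It equals $t$ in the nominal scenario and $K+1$ in scenario $K$. In a failure scenario $s<K$, it equals $K+2$ at $t=s$, is negative elsewhere, and is uniquely minimized at $t=K$. On $\Xi$, the product $\omega\xi_1$ equals the affine function $\omega-\omega_0(1-\xi_1)$. We may therefore set $c(\xi)^\top x=C-2\omega\xi_1$, which gives

$$\mathcal Q=C,\qquad\mathcal L=C-2\xi_1(\omega-\lambda)^+.$$

The unique worst case for decision $t$ is failure scenario $t$. Hence $\lambda^*=\omega_K$, which proves property 2.

We next solve (2) at decision $t$, so that $\omega=\omega_t$. The problem maximizes $\mu_0$ subject to

$$\mu_0\le2\omega,\qquad\mu_0+\psi_1+\psi_2\le0,\qquad\mu_0+\psi_i\le\omega+1\quad(i=1,2),$$

where $\psi_i=\mu_i-\rho_i$. At a vertex, $\mu_i\rho_i=0$ for $i=1,2$, and all other entries of $\rho$ and $\nu$ vanish. Optimality forces $\mu_0=2\omega$, so $\rho_1+\rho_2\ge2\omega$ and $\rho_1,\rho_2\ge\omega-1$. The two optimal vertices have $\{\rho_1,\rho_2\}=\{\omega-1,\omega+1\}$. The new multiplier is therefore $\Lambda_{t+1}$.

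By (4), at $\lambda=\Lambda_h$ every failure scenario $s\ge h$ has $\mathcal L<0$ and is never selected. All other scenarios have zero penalty, so $\lambda$ is never doubled. Because $T=0$, both versions of the algorithm add the constraint $\eta\ge C(x,\xi)$ on the master objective $\eta$ when $\xi$ is selected.

We claim that pass $h\in\{0,\dots,K\}$ uses $\Lambda_h$ and ends at decision $h$ with $LB=UB=h$, having collected the nominal scenario and the failure scenarios $0,\dots,h-1$. This holds for $h=0$, since only the nominal scenario is selected. Suppose that it holds for $h$. The verification finds a value of at least $K+1>h$ and restarts with $\Lambda_{h+1}$. The master problem returns decision $h$ again, and scenario $h$ is added. If $h<K$, the next master problem returns decision $h+1$. There the nominal scenario is selected, and the pass ends as claimed. If $h=K$, both bounds become $K+1$ and the next verification succeeds. This proves property 1.

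A classical algorithm started at $t<K$ adds scenario $t$ and moves to decision $K$. There it obtains $UB=K+1$ and adds scenario $K$, after which $LB=K+1$. This proves property 3. ∎

For mixed-integer recourse, LS (Section 5.2.2) assert that (3) is solved at most once if the inner algorithm returns an optimal multiplier. However, (3) tests the multiplier against the enumerated set $\mathcal D$, and this can fail repeatedly even when equality holds in (1).

**Theorem 2.** *There is an instance of $\mathcal P$ with a single first-stage decision and a totally unimodular matrix $[W_{\rm c}\ {-H}]$ that has the following properties.*

1. *Every $\lambda\ge0$ is optimal.*
2. *Started at $\lambda=M$, the method of LS restarts at least $(2^r-4)/5$ times, however ties are broken.*

*Proof.* Let $\mathcal X=\{1\}$. The scenarios are the binary vectors $(\xi_1,\xi_2,p,\bar p)$ with $\xi_2=0$ and $p+\bar p=\xi_1e$. Put $s=\sum_i2^{i-1}p_i$ and $\omega=\omega_s$. There is a nominal scenario $\xi=0$ and a failure scenario for each $s<K$.

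The continuous variables satisfy $y_1\ge\xi_1$ and $y_2\ge1+\xi_2$, at cost $\omega y_1+(\omega+1)y_2$. The discrete decisions are the vectors $(\theta,b)\in\{0,1\}^{1+r}$ with $b\le\theta e$. We call $(0,0)$ the *default*, and we call $(1,b)$ *plan* $t=\sum_i2^{i-1}b_i$. Define

$$C=(1-\theta)(K\xi_1-s)+\theta\big[(K+2)r(1-\xi_1)-\xi_1\big]+(K+2)\big[p^\top(\theta e-b)+\bar p^\top b\big].$$

This function is biaffine in $(y_{\rm d},\xi)$ and takes the following values.

| | nominal | failure $s$ |
|---|---|---|
| default | $0$ | $K-s$ |
| plan $t$ | $(K+2)r$ | $-1+(K+2)\lVert p-b\rVert_1$ |

Set $c(\xi)+d_{\rm d}(\xi)^\top y_{\rm d}=C-\omega\xi_1-(\omega+1)$. For fixed $y_{\rm d}$, this gives $\mathcal Q=C$ and $\mathcal L=C-\xi_1(\omega-\lambda)^+$. After minimizing over $y_{\rm d}$, both are zero in the nominal scenario and negative in all others. This proves property 1.

Consider a call of the inner algorithm with $\lambda=\Lambda_h$. Every discrete decision is feasible in every scenario, so the feasibility loop adds at most two arbitrary decisions to $\mathcal D$.

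If the default is missing from $\mathcal D$, the optimality loop selects the nominal scenario and adds the default. From then on, the nominal scenario has value $0$. Failure scenario $s$ has a negative value if plan $s$ is in $\mathcal D$ and also, by (4), if $s\ge h$. Otherwise its value is $K-s\ge1$. Hence the loop selects only the nominal scenario and failure scenarios $s<h$. For these, $z=\xi$ is uniquely optimal, so $\lambda$ is never doubled. The loop adds only plans $s<h$, and it ends with value $0$ once all of them are present. It returns the nominal scenario, which raises the value of the master problem to $0$. A pass therefore makes at most two calls.

If $\mathcal D$ contains all plans at the end of the pass, then (3) has value $0$. Otherwise, let $s\ge h$ be the first missing plan. Then (3) has value $K-s>0$, attained only in failure scenario $s$. Every block satisfies $\rho_1\le\mu_1\le\omega_s$ and $\mu_2\le\omega_s+1$, and its other entries of $\rho$ vanish. The block of the default reaches the value $K-s$ only if $\mu_2=\omega_s+1$. The method therefore restarts with $\Lambda_{s+1}$.

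Consequently, each of the $K$ plans either causes a restart or is added by a feasibility loop. With $R$ restarts, this gives $K\le R+4(R+1)$. ∎

## 4 An Improved Restart Rule

In these examples, each restart raises the multiplier only slightly. We now study what is gained by raising it further. For $n,k\ge1$, let $\mathcal C(n,k)$ be the class of rational instances of $\mathcal P_{\mathcal I}$ that satisfy the following conditions.

1. We have $\mathcal X\subseteq\mathbb Z^{n_1}$ and $\mathcal Y=\mathbb R_+^{n_2}$, the data $T$ and $h_0$ are integer, and $W$ is totally unimodular.
2. We have $d(\xi)=d_0+D\xi$, where $[d_0\ D]$ has at most $n$ nonzero entries.
3. Each $\xi\in\Xi$ triggers at most $k$ implications.
4. We have $\mathcal Q(x,\xi)<+\infty$ and $\mathcal L(x,\xi,0)>-\infty$ on $\mathcal X\times\Xi$.

The first condition is the hypothesis of LS (Theorem 2) for continuous recourse.

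To separate the choice of multipliers from the implementation of a pass, we use two subroutines. A *run* takes a multiplier $\lambda$ and a list $\mathcal R\subseteq\Xi$ of retained scenarios. It returns the value and a minimizer of

$$G=\min_{x\in\mathcal X}\max\Big\{F(x,\lambda),\ \max_{\xi\in\mathcal R}\mathcal Q(x,\xi)\Big\}.\tag{5}$$

By (1), $G$ is a lower bound on the optimal value.

A *verification* of $x$ returns an optimal solution of (2) for which $\max\{\|\rho\|_\infty,\|\nu\|_\infty\}$ is smallest. This smallest value is $\lambda(x)$. Indeed, it is at least $\lambda(x)$ by LS (Theorem 4). Conversely, dualizing the Lagrangian at a scenario attaining $F(x,\lambda(x))$ gives an optimal solution with $\rho=\lambda(x)\xi$ and $\nu=\lambda(x)(e-\xi)$.

For rational $\gamma\ge1$, a method has *overshoot* $\gamma$ if it never uses a multiplier larger than $\gamma\max\{1,\lambda^*\}$.

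**Algorithm A.** Initialize $\lambda=1$ and $\mathcal R=\emptyset$.

1. Perform a run to obtain $x$ and $G$.
2. Verify $x$. If $Z(x)\le G$, return $x$.
3. Add the worst-case scenario to $\mathcal R$, set $\lambda\gets\gamma\,\lambda(x)$, and restart from step 1.

A *chain* is a sequence of positive numbers $\lambda_1,\dots,\lambda_m$ with $\lambda_{j+1}>\gamma\lambda_j$ that can be written, for a common $\delta\in\mathbb R^n$, as

$$\lambda_j=\frac{a_j^\top\delta}{k_j},\qquad a_j\in\{-1,0,1\}^n,\quad k_j\in[k].\tag{6}$$

Let $N=N(n,k,\gamma)$ be the greatest length of a chain.

**Theorem 3.** *On $\mathcal C(n,k)$, Algorithm A has overshoot $\gamma$ and returns an optimal decision after at most $N$ restarts. The verification after the $N$th restart can be omitted, so $N$ verifications suffice.*

*Proof.* The overshoot and the optimality of the output are immediate. Let $\delta\in\mathbb R^n$ list the nonzero entries of $[d_0\ D]$, padded with zeros. We first show that every positive $\lambda(x)$ has the form (6).

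Fix $x$ and $\xi$, and let $\kappa_i$ count the triggered implications on row $i$. Up to a constant, $\mathcal L(x,\xi,\lambda)$ is the minimum of $d(\xi)^\top y+\lambda\kappa^\top g$ over the vertices of

$$\{(y,g)\ge0:Wy-g=h_0-Tx\}.$$

The value $\mathcal Q(x,\xi)$ is the same minimum over the vertices with $\kappa^\top g=0$. Hence there is a least $\bar\lambda\ge0$ at which the two agree.

If $\bar\lambda>0$, the optimal face at $\bar\lambda$ contains a vertex with $\kappa^\top g=0$ and a vertex with $\kappa^\top g>0$. Some edge of this face therefore has a direction $(u,v)$ with

$$\kappa^\top v>0,\qquad d(\xi)^\top u+\bar\lambda\kappa^\top v=0.$$

An edge direction is a kernel vector of $[W\ {-I}]$ with minimal support. By total unimodularity, it can be scaled to have entries in $\{-1,0,1\}$. Then $\kappa^\top v\in[k]$ and $-d(\xi)^\top u=a^\top\delta$ for some $a\in\{-1,0,1\}^n$. Thus $\bar\lambda$ has the form (6). So does a positive $\lambda(x)$, since it is the smallest $\bar\lambda$ among the worst-case scenarios for $x$.

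A restart at $x$ occurs only if $Z(x)>G\ge F(x,\lambda)$, which implies $\lambda(x)>\lambda$. The values $\lambda(x)$ at successive restarts therefore form a chain. There are at most $N$ of them, and a verification after the $N$th restart cannot fail. ∎

We now estimate $N$. For subset sums that double at each step, the answer $(\frac12+o(1))n\log_2n$ is known; see Goemans et al. (2017). We include a proof because we need denominators and general ratios. The upper bound follows the argument of Goemans reported by Radzik (1998). The lower bound uses the Möbius-function construction from coin weighing (Lindström, 1971).

**Lemma 1.** *We have $N(n,k,1)\ge(3^n-1)/2$. If $\gamma=\gamma_1/\gamma_2>1$ with positive integers $\gamma_1,\gamma_2$, then*

$$n\log_\gamma(k\sqrt n)-O_\gamma(n)\ \le\ N(n,k,\gamma)\ \le\ n\log_\gamma\big((\gamma_1+\gamma_2)k\sqrt n\big).$$

*Proof.* For $\gamma=1$, take $\delta_i=3^{i-1}$.

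For the upper bound, take a chain of length $m$. By deleting dependent columns, we may assume that the matrix with rows $a_j^\top$ has full column rank. The polyhedron

$$\big\{\delta:a_1^\top\delta=k_1,\ \ (\gamma_2k_ja_{j+1}-\gamma_1k_{j+1}a_j)^\top\delta\ge0\ \text{ for } j<m\big\}$$

is then nonempty and pointed. A vertex $\bar\delta$ solves $B\bar\delta=k_1e_1$, where $B$ is a nonsingular integer matrix of constraint rows whose first row is $a_1^\top$. Replace that row by $a_m^\top$ to obtain $B'$. Cramer's rule and Hadamard's inequality give

$$\gamma^{m-1}\le a_m^\top\bar\delta=k_1\frac{\det B'}{\det B}\le k\sqrt n\,\big((\gamma_1+\gamma_2)k\sqrt n\big)^{n-1}.$$

Multiplying by $\gamma\le\gamma_1+\gamma_2$ proves the bound.

For the lower bound, index the coordinates by $0,\dots,n-1$, and identify each index $u$ with the set of positions of its binary ones. For large $R$, put

$$\delta_u=(-1)^{|u|}\sum_{s<n,\ s\supseteq u}R^s.$$

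Given $s<n$ and $h\in[2^{|s|}]$, choose a family $\mathcal U$ of $h$ subsets of $s$. Let $a_u=(-1)^{|u\cap s|}$ if $u\cap s\in\mathcal U$, and $a_u=0$ otherwise. The coefficient of $R^{s'}$ in $a^\top\delta$ is $\sum_{u\subseteq s'}(-1)^{|u|}a_u$. It equals $h$ for $s'=s$. It vanishes for $s'\not\subseteq s$, as one sees by toggling an element of $s'\setminus s$. Hence $a^\top\delta=(h+o(1))R^s$ as $R\to\infty$.

Define $\tau_1=1$ and $\tau_{i+1}=\lfloor\gamma\tau_i\rfloor+1$, so that $\tau_i<\gamma^i/(\gamma-1)$. For each $s$, take the numbers $1/\tau_i$ with $\tau_i\le k$ and the numbers $\tau_i\le2^{|s|}$. These are at least $\log_\gamma(k2^{|s|})-O_\gamma(1)$ distinct numbers, with consecutive ratios above $\gamma$. Multiplied by $R^s$, each has the form (6) up to a factor $1+o(1)$. For large $R$, the sequences for $s=0,\dots,n-1$ thus join into one chain. Finally, bit $i$ is set in at least $(n-2^i)/2$ indices, so $\sum_{s<n}|s|\ge\frac n2\log_2n-n$. ∎

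**Remark 1.** The proof of Theorem 3 does not use the integrality of $\mathcal X$, $T$ or $h_0$. If $W$ is any integer matrix whose subdeterminants are at most $\Delta\ge1$ in absolute value, the edge directions can be scaled to integer vectors with entries in $[-\Delta,\Delta]$. For $\gamma>1$, the same arguments then give at most $n\log_\gamma((\gamma_1+\gamma_2)k\Delta^2\sqrt n)$ restarts.

## 5 Absence of Better Rules

Algorithm A ignores most of the instance when it chooses the next multiplier. One might hope to do better by solving auxiliary MILPs, by preparing a better list of scenarios, or by verifying other decisions at other times. We consider two models that permit such strategies.

### 5.1 Computational Complexity

A *restart method* is a deterministic polynomial-time algorithm with an NP oracle that may perform runs on the input instance. The oracle lets it solve (2), or any other MILP of polynomial size. Its number of restarts is its number of runs minus one. The overshoot restriction applies to its runs.

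A *verification method* is a deterministic polynomial-time algorithm without an NP oracle. It may call four subroutines on the input instance, in any order and with any admissible arguments: runs, master problems $\min_{x\in\mathcal X}\max_{\xi\in\mathcal R}\mathcal Q(x,\xi)$, the Lagrangian worst-case problems $F(x,\lambda)$, and verifications. Only verifications are counted. The overshoot restriction applies to all calls that take a multiplier.

In both models, the guarantees must hold whichever optimal solutions the subroutines return. For fixed $n$, $k$ and $\gamma$, Algorithm A fits both.

**Theorem 4.** *Fix $n,k\ge1$ and a rational $\gamma\ge1$, and let $N=N(n,k,\gamma)$. Consider methods that have overshoot $\gamma$ and return an optimal decision on every instance in $\mathcal C(n,k)$.*

1. *If some restart method always uses at most $N-1$ restarts, then $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.*
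2. *If some verification method always uses at most $N-1$ verifications, then $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.*

*Both statements hold already for instances whose second stage is a shortest path problem with $7n+2k$ arcs.*

Either inclusion collapses the polynomial hierarchy, by the theorem of Karp and Lipton (1980) and its relativization.

The idea is to sort the decisions into types $1,\dots,N+1$. A decision of type $j\le N$ looks cheap until the multiplier approaches the $j$th element of a longest chain. Whether that element is needed at all depends on a Boolean formula. A method that raises its multiplier early has therefore certified this formula without being shown a witness. The next lemma, a variant of the argument of Krajíček et al. (1990, 1991), turns one such certificate into a nonuniform algorithm.

**Lemma 2.** *Let $A$ be a language whose members have witnesses of polynomial length, and fix $q\ge1$. Let $\mathcal B$ be an algorithm whose input consists of strings $\varphi_1,\dots,\varphi_q$ of a common length $L$, an index $j\in[q]$, and witnesses $w_1,\dots,w_{j-1}$ for the first $j-1$ strings. Suppose that the following hold for all large $L$.*

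1. *If $\mathcal B$ accepts, then $\varphi_j\in A$.*
2. *If $w_1,\dots,w_q$ are witnesses for all $q$ strings, then $\mathcal B$ accepts for at least one $j$.*

*If $\mathcal B$ runs in polynomial time, then $A\in\mathrm P/\mathrm{poly}$. If it does so with an NP oracle, then $A\in\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.*

*Proof.* Fix one witness for each member of $A$ of length $L$, and let $U$ be a nonempty set of such members. Draw $\varphi_1,\dots,\varphi_q$ independently and uniformly from $U$. Some index $j$ leads to acceptance with probability at least $1/q$. We can thus fix the strings $\varphi_i$, $i\ne j$, so that at least $|U|/q$ choices of $\varphi_j\in U$ are accepted. Record $j$, these strings and $w_1,\dots,w_{j-1}$, and remove the accepted choices from $U$.

Starting from all members of length $L$, at most $q(L+1)$ rounds empty $U$. The records form the advice. A string of length $L$ belongs to $A$ exactly when $\mathcal B$ accepts it together with one of the records. ∎

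### 5.2 The Hard Instances

#### 5.2.1 A common second stage

Take a chain of length $N$. Its defining inequalities are strict, so we may assume that $\delta$ is rational. After changing signs of coordinates and scaling, we may further assume that $\delta\in\mathbb Z_+^n$ and that, with $\lambda_0=1$,

$$\lambda_j-\gamma\lambda_{j-1}\ge N+2\qquad(j\in[N]).\tag{7}$$

For the extra type $N+1$, set $a_{N+1}=0$, $k_{N+1}=1$ and $\lambda_{N+1}=0$. Every decision $x$ will contain a unit vector $\sigma\in\{0,1\}^{N+1}$, and its *type* is the index $j$ with $\sigma_j=1$.

The network has two directed paths $P_0\to\dots\to P_n$ and $S_0\to\dots\to S_n$. The source is $S_0$ and the sink is $P_n=S_n$. A path of $k$ *vulnerable* arcs leads from the source to $P_0$, and each of these arcs has a parallel safe arc. For each $i\in[n]$, there is a *priced* arc of cost $\delta_i$ between two new nodes. Its tail is entered by arcs from $P_{i-1}$ and $S_{i-1}$, and its head has arcs to $P_i$ and $S_i$. All other arcs cost nothing. There are $7n+2k$ arcs in total.

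Type $j$ has two routes, which meet only at the source and the sink.

- The *primary* route uses $k_j$ vulnerable arcs and $k-k_j$ safe arcs. It then visits the nodes $P_i$, passing through priced arc $i$ exactly when $a_{ji}=-1$.
- The *backup* route visits the nodes $S_i$, passing through priced arc $i$ exactly when $a_{ji}=1$.

If the primary route costs $\beta_j$, then the backup route costs $\beta_j+k_j\lambda_j$.

The capacity of an arc is the sum of $\sigma_j$ over the types whose routes use it. The second stage sends one unit of flow from source to sink, so its solutions for type $j$ are the convex combinations of these two routes. A single parameter $\xi_0$ carries all implications: $\xi_0=1$ forces zero flow on the $k$ vulnerable arcs. The Lagrangian flow cost is thus $\beta_j+\xi_0k_j\min\{\lambda,\lambda_j\}$.

Given any biaffine function $C$, set $c(\xi)^\top x=C(x,\xi)-\sum_j\sigma_j(\beta_j+\xi_0k_j\lambda_j)$. For binary $\mathcal X$, the resulting instance lies in $\mathcal C(n,k)$. For $x$ of type $j$, it satisfies

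$$\mathcal Q(x,\xi)=C(x,\xi),\qquad\mathcal L(x,\xi,\lambda)=C(x,\xi)-\xi_0k_j(\lambda_j-\lambda)^+.\tag{8}$$

For $j\in[N]$, define $f_j(\lambda)=\max\{j,\ N+2-k_j(\lambda_j-\lambda)^+\}$. By (7),

$$f_j(\lambda)=j\quad\text{whenever }\lambda\le\gamma\lambda_{j-1}.\tag{9}$$

In both proofs below, a formula of length $L$ has $L$ variables per quantifier block, some of which may be unused. Since $n$, $k$ and $\gamma$ are fixed, the instances have size polynomial in $L$.

#### 5.2.2 Restarts

*Proof of Theorem 4, part 1.* Let $A$ be the $\Sigma_2^p$-complete language of true formulas $\exists w\,\forall v\ \chi(w,v)$ with $\chi$ in disjunctive normal form. Take $q=N+1$ formulas $\varphi_i=\exists w\,\forall v\ \chi_i(w,v)$ of length $L$.

The decisions are all vectors $x=(\sigma,w_1,\dots,w_{N+1})$ with $w_i\in\{0,1\}^L$. A decision of type $j$ is *valid* if $w_i$ is a witness for $\varphi_i$ for every $i\le j$.

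A scenario is a binary vector $(\xi_0,\pi,p,\bar p,v)$, where $\pi$ has $N+1$ entries and $p=(\sigma',w'_1,\dots,w'_{N+1})$ has the format of a decision. With $\theta=\xi_0+e^\top\pi$, we require

$$\theta\le1,\qquad p+\bar p=\theta e,\qquad e^\top\sigma'=\theta,\qquad\xi_0\le1-\sigma'_{N+1},\qquad\pi_i\le\sum_{j\ge i}\sigma'_j.$$

We also require each clause of $\neg\chi_i(w_i',v)$ to contain at least $\pi_i$ true literals. All of these constraints are linear. A scenario with $\theta=1$ names a decision $p$. It either refutes the validity of $p$ and has $\xi_0=0$, or it has $\xi_0=1$ and $p$ has type at most $N$. Let

$$C(x,\xi)=(1-\theta)\sum_jj\sigma_j+(N+2)\big(\theta-p^\top(e-x)-\bar p^\top x\big).$$

If $\theta=0$, this is the type of $x$. If $\theta=1$, it equals $N+2$ for $x=p$ and is nonpositive otherwise. From (8), we obtain the following values.

| decision $x$ | $F(x,\lambda)$ | $Z(x)$ | $\lambda(x)$ |
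|---|---|---|---|
| invalid | $N+2$ | $N+2$ | $0$ |
| valid, type $j\le N$ | $f_j(\lambda)$ | $N+2$ | $\lambda_j$ |
| valid, type $N+1$ | $N+1$ | $N+1$ | $0$ |

In particular, $\lambda^*>\lambda_{j-1}$ implies that there is a valid decision of type at least $j$, and hence that $\varphi_j$ is true.

Consider a restart method that performs at most $N$ runs. Its *events* are its runs, in order, followed by its output. We call event $t$ *modest* if it is a run with $\lambda\le\gamma\lambda_{t-1}$.

A modest event $t$ can be answered from witnesses $w_1,\dots,w_t$ alone. Let $i$ be the first index in $[t]$ that minimizes $f_i(\lambda)$. By (9), $f_i(\lambda)\le t$, so the table shows that $F(x,\lambda)\ge f_i(\lambda)$ for every decision $x$. Form a decision of type $i$ with blocks $w_1,\dots,w_i$ followed by zeros. Then replace its last block by the first string for which no scenario in $\mathcal R$ names the resulting decision. This is possible for large $L$, because $|\mathcal R|$ is polynomial in $L$. The decision is valid since $i\le N$, and its objective value in (5) is $f_i(\lambda)$. It is therefore a correct answer, whether or not the remaining formulas are true.

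On input $j$ and $w_1,\dots,w_{j-1}$, algorithm $\mathcal B$ simulates the method. It rejects unless the first $j-1$ events are modest, and it answers those events as above. It accepts exactly when event $j$ is either a run with $\lambda>\gamma\lambda_{j-1}$ or the output of a valid decision of type $N+1$. Validity is checked with the NP oracle.

Suppose that $\mathcal B$ accepts. In the second case, all formulas are true. In the first case, the simulated answers were correct, so the overshoot guarantee applies and gives $\max\{1,\lambda^*\}>\lambda_{j-1}\ge1$. Thus $\varphi_j$ is true in both cases.

Suppose next that all formulas are true, with witnesses $w_1,\dots,w_{N+1}$. Answer modest events as above, and let $j\le N+1$ be the first event that is not modest. If it is a run, then $\lambda>\gamma\lambda_{j-1}$. If it is the output, then it is an optimal decision and hence a valid one of type $N+1$. In either case $\mathcal B$ accepts for this $j$. Lemma 2 completes the proof. ∎

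#### 5.2.3 Verifications

*Proof of Theorem 4, part 2.* Let $A$ be the language of satisfiable formulas in conjunctive normal form, and take $q=N$ formulas $\varphi_1,\dots,\varphi_N$ of length $L$.

The decisions are the binary vectors $(\sigma,w_1,\dots,w_N)$ in which each clause of $\varphi_i(w_i)$ has at least $\sum_{j>i}\sigma_j$ true literals. A decision of type $j$ therefore contains witnesses for $\varphi_1,\dots,\varphi_{j-1}$. The scenarios are the binary vectors $(\xi_0,\pi,v)$ with $\xi_0=e^\top\pi$ in which each clause of $\varphi_i(v)$ has at least $\pi_i$ true literals. We call a scenario nominal if $\xi_0=0$. Let

$$C(x,\xi)=(1-\xi_0)\sum_jj\sigma_j+(N+2)\sum_{i\le N}\pi_i\sigma_i.$$

Let $x$ have type $j$. If $j\le N$ and $\varphi_j$ is satisfiable, then (8) gives $F(x,\lambda)=f_j(\lambda)$, $Z(x)=N+2$ and $\lambda(x)=\lambda_j$. Otherwise $F(x,\lambda)=Z(x)=j$ and $\lambda(x)=0$.

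We simulate a verification method while maintaining a counter $h\le N-1$, initially $0$, of the witnesses used so far. An action of the method is *revealing* if it does one of the following:

- it uses a multiplier above $\gamma\lambda_h$;
- it submits or outputs a decision of type above $h+1$;
- it submits a scenario with $\pi_{h+1}=1$.

A revealing action implies that $\varphi_{h+1}$ is satisfiable. In the last two cases, it contains a witness. In the first case, $\lambda^*>\lambda_h$, so some decision has a type $i>h$ with $\varphi_i$ satisfiable. Then all of $\varphi_1,\dots,\varphi_i$ are satisfiable.

Calls that are not revealing are answered by the following rules, with a fixed way of breaking ties. Once a scenario is chosen, the accompanying dual solution is found by linear programming.

1. For a Lagrangian worst-case problem or a verification at type $i\le h$, return the better of a nominal scenario and the scenario $(1,e_i,w_i)$.
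2. For a Lagrangian worst-case problem at type $h+1$, return a nominal scenario. This is optimal by (9), whether or not $\varphi_{h+1}$ is satisfiable.
3. In a run or a master problem, the objective depends only on the type. At type $h+1$ it equals $h+1$, or $0$ in a master problem with no nominal scenario, and no higher type does better. (If the master problem has no scenarios, all decisions tie.) Evaluate the types $1,\dots,h+1$ and return a best one, built from $w_1,\dots,w_h$.
4. For a verification at type $h+1$, return the scenario $(1,e_{h+1},w_{h+1})$ and increase $h$ by one.

On input $j$ and $w_1,\dots,w_{j-1}$, algorithm $\mathcal B$ follows this simulation until the first revealing action, and accepts if $h=j-1$ at that moment. It rejects in all other cases, including when rule 4 would require $w_j$. Acceptance implies that $\varphi_j$ is satisfiable.

Suppose that all formulas are satisfiable and that the method uses at most $N-1$ verifications. In the simulation with all witnesses available, $h\le N-1$ holds throughout. Every optimal decision has type $N+1>h+1$, so a revealing action occurs at the output or earlier. If $h$ is the counter at the first such action, then $\mathcal B$ accepts for $j=h+1$. Lemma 2 completes the proof. ∎

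### 5.3 Scope and Practical Considerations

Our lower bounds are worst-case statements and do not conflict with the experiments of LS. The instances use uncertain first-stage costs of both signs, which their model permits. In Theorem 4, the parameters $n$ and $k$ describe the second stage, while $\mathcal X$ and $\Xi$ may be large, and runs are performed only on the given instance. For mixed-integer recourse, we have proved the exponential example of Theorem 2 but no matching trade-off.

A relative tolerance can act like overshoot when costs are nonnegative. Suppose that $\mathcal L(x,\xi,0)\ge0$ on $\mathcal X\times\Xi$, and that Algorithm A restarts only if $Z(x)>(1+\varepsilon)G$. For $\lambda<\lambda(x)$, concavity of $\mathcal L$ in $\lambda$ gives $G\ge F(x,\lambda)\ge Z(x)\lambda/\lambda(x)$. A restart then implies $\lambda(x)>(1+\varepsilon)\lambda$, so there are at most $N(n,k,(1+\varepsilon)\gamma)$ restarts.

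We draw two conclusions for exact solution on $\mathcal C(n,k)$, both within the models of Section 5.1 and assuming that the polynomial hierarchy does not collapse. First, refusing to overshoot is expensive: every method with $\gamma=1$ needs at least $(3^n-1)/2$ restarts, respectively verifications, in the worst case. Second, multiplying the least verified multiplier by a fixed $\gamma>1$ reduces this number to $n\log_\gamma(k\sqrt n)+O_\gamma(n)$, and no more elaborate rule with the same overshoot has a better guarantee.

## References

C. Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. *Operations Research Letters*, 51(6), 2023.

M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization*, 2017.

R. M. Karp and R. J. Lipton. Some connections between nonuniform and uniform complexity classes. In *12th ACM Symposium on Theory of Computing*, 1980.

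S. S. Ketkov and O. A. Prokopyev. On big-M reformulations of bilevel linear programs: Hardness of a posteriori verification. Preprint, 2026.

T. Kleinert, M. Labbé, F. Plein, and M. Schmidt. There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization. *Operations Research*, 68(6), 2020.

J. Krajíček, P. Pudlák, and J. Sgall. Interactive computations of optimal solutions. In *Mathematical Foundations of Computer Science*, LNCS 452, 1990.

J. Krajíček, P. Pudlák, and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 52, 1991.

H. Lefebvre and A. Subramanyam. Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307, 2024.

B. Lindström. On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin*, 14, 1971.

S. Pineda and J. M. Morales. Solving linear bilevel problems using big-Ms: Not all that glitters is gold. *IEEE Transactions on Power Systems*, 34(3), 2019.

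T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

A. Subramanyam. A Lagrangian dual method for two-stage robust optimization with binary uncertainties. *Optimization and Engineering*, 23, 2022. arXiv:2112.13138.

B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5), 2013.
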